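\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Vol}{Vol}

\begin{document}
\title{A Short Proof of the LipVor Positivity Certification with Applications to Partial Monotonicity of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Artificial Neural Networks (ANNs) used in regulated decisions are often required to be monotonic in some of their inputs. The LipVor algorithm of Polo-Molina, Alfaya and Portela checks this requirement by evaluating a partial derivative at finitely many points. Their main theorem states that, within an explicit number of iterations, LipVor either certifies that a Lipschitz function is positive or finds a point where it lies below a given threshold. This paper gives a short, self-contained proof. Correctness is one inequality, and termination follows because each insertion lowers a single nonnegative volume by a fixed amount. The proof needs no auxiliary lemma and applies to any initial sample. Moreover, the accompanying Lipschitz estimate for the partial derivatives of an ANN, originally obtained from third-order tensors, is proved with the same constant by one telescoping sum. Two necessary corrections to the printed form of that estimate are also given.
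\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{N}{eural} networks are attractive for tasks such as credit scoring, where accuracy is not the only requirement. For instance, improving one item in an applicant's record should never lower the score. However, testing this property on a dataset says nothing about the remaining inputs. Therefore, a certificate valid on the whole domain is needed.

For piecewise linear activations, \cite{Liu} obtains such certificates by mixed integer programming. For smooth activations, Polo-Molina, Alfaya and Portela \cite{PAP} propose LipVor, which refines a Voronoi diagram until a Lipschitz bound forces positivity on every cell. Their main result is that this procedure is correct and stops within an explicit number of iterations \cite[Thms.~II.2 and II.3]{PAP}. To apply it to an ANN, they also bound the Lipschitz constant of a partial derivative \cite[Thm.~III.2]{PAP}. Each of these three theorems is proved in its own appendix.

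Extending a pointwise value to a ball by Lipschitz continuity goes back at least to the optimization methods of \cite{Evt,Piy,Shu}. The closest analysis to that of LipVor is \cite{Bou}, which shows that the queries of the Piyavskii--Shubert algorithm are pairwise separated and counts them by packing numbers. Related instance-dependent bounds appear in \cite{Bac,Zhao}. These results are finer, but they concern other algorithms. A similar separation argument proves that Delaunay refinement terminates \cite{She}, and counting disjoint balls by their volume is classical \cite{KT}.

On the other hand, the derivatives of an ANN are commonly controlled through formulas for its Hessian, as in \cite{PAP,Sin,WKK}. Tensors are avoided in \cite{Ent} by combining a composition theorem, an estimate for one layer and a recursion. However, that bound concerns the whole Jacobian, so it lacks the dependence on a single input found in \cite{PAP}. Finally, \cite{WM} telescopes the chain-rule product in order to prove generalization bounds.

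This paper proves the three theorems of \cite{PAP} without invoking any of the above results. For LipVor, we keep the idea of disjoint balls used in \cite{PAP}, but follow one number instead of maintaining a separated configuration. The gain here is a shorter argument that covers arbitrary initial samples; the geometric idea is not new. For the Lipschitz estimate, which has the longest proof in \cite{PAP}, we replace the method altogether. The telescoping device used in \cite{WM}, applied to one row of the Jacobian, gives the required constant in closed form.

The rest of the paper has four parts. Section~\ref{sec:lipvor} states the main theorem, and Section~\ref{sec:ann} applies it to ANNs. Section~\ref{sec:cases} examines the limits of both statements, and Section~\ref{sec:concl} concludes. The two proofs are given in full in the appendices.

\section{Positivity Certification: A Decreasing Volume}\label{sec:lipvor}

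Throughout the paper, $\Omega\subset\R^n$ is a nonempty compact set and $\norm{\cdot}$ is the Euclidean norm or the associated operator norm. In this section, $f:\Omega\to\R$ is $L$-Lipschitz with $L>0$, that is, $|f(x)-f(y)|\le L\norm{x-y}$ for all $x,y\in\Omega$.

\subsection{From Local to Global Positivity}

Let us begin by assigning each point of the domain to a nearest evaluated point.

\begin{definition}
Let $\cP=\{p_1,\dots,p_k\}\subseteq\Omega$ be nonempty and write $d(x,\cP)=\min_i\norm{x-p_i}$. The Voronoi cell of the site $p_j$ in $\Omega$ is
\[
R_j=\{x\in\Omega \mid \norm{x-p_j}=d(x,\cP)\}.
\]
\end{definition}

The cells cover $\Omega$. Each $R_j$ is compact and contains $p_j$, so it has a point $v_j$ furthest from $p_j$. Intuitively, $f$ cannot reach zero in $R_j$ if even $v_j$ is too close to $p_j$ for such a drop. This leads to the test of \cite{PAP},
\begin{equation}\label{eq:test}
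\norm{v_j-p_j}<\frac{f(p_j)}{L}.
\end{equation}

\subsection{Termination of the LipVor Algorithm}

LipVor enlarges $\cP$ until every cell passes the test or a value below a threshold $\varepsilon$ is found. Algorithm~\ref{alg} gives the procedure.\footnote{We follow the prose and the proof in \cite{PAP}, where the furthest point $v_j$ is inserted and all cells are tested afresh. The listing there has $p_j$ in place of $v_j$ and omits resetting its loop variables.} In \cite{PAP}, the failing cell is chosen by a randomized heuristic. Here any choice is allowed.

\begin{algorithm}[!htbp]
\caption{LipVor \cite{PAP}}\label{alg}
\textbf{Input:} $f$, $L$, $\varepsilon>0$ and a finite nonempty $\cP_0\subseteq\Omega$.\\
Set $\cP=\cP_0$ and repeat the following iteration.
\begin{enumerate}
\item If $f(p_j)<\varepsilon$ for some $j$, return the counter-example $p_j$.
\item If Eq.~\eqref{eq:test} holds for every $j$, return \emph{positive}.
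\item Choose $j$ for which Eq.~\eqref{eq:test} fails and add $v_j$ to $\cP$.
\end{enumerate}
\end{algorithm}

To measure progress, let $B$ be the open ball of radius $\varepsilon/(2L)$ centered at the origin, and let $\bar\Omega=\Omega+B$, where $+$ is the Minkowski sum. The sets $\cP+B\subseteq\bar\Omega$ are open and bounded. Hence, the \emph{free volume}
\begin{equation}\label{eq:free}
\Phi(\cP)=\Vol(\bar\Omega)-\Vol(\cP+B)
\end{equation}
is finite and nonnegative. Each execution of step 3 turns out to consume exactly $\Vol(B)$ of it. This gives the main theorem, which is proved in Appendix~\ref{ap:main}.

\begin{theorem}\label{thm:main}
Let $f$ be $L$-Lipschitz on $\Omega$.
\begin{enumerate}
\item[(i)] If a finite nonempty $\cP\subseteq\Omega$ satisfies Eq.~\eqref{eq:test} for every $j$, then $f>0$ on $\Omega$.
\item[(ii)] For any $\varepsilon>0$, any $\cP_0$ and any choices in step 3, LipVor stops. It either certifies correctly that $f>0$ on $\Omega$ or returns a point where $f<\varepsilon$. The number $N$ of iterations, including the last, satisfies
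\end{enumerate}
\begin{equation}\label{eq:N}
N\le 1+\frac{\Phi(\cP_0)}{\Vol(B)}\le\frac{\Vol(\bar\Omega)}{\Vol(B)}.
\end{equation}
\end{theorem}

Part (i) is \cite[Thm.~II.2]{PAP}, and part (ii) with the outer bound is \cite[Thm.~II.3]{PAP}. The middle bound also gives credit for the initial sample.

The original proof passes through a local positivity proposition and a covering lemma, and then uses that all sites are pairwise at least $\varepsilon/L$ apart. However, initial sites need not be separated, so that argument requires an adjustment to cover them. With Eq.~\eqref{eq:free} the question does not arise, because two existing sites are never compared.

The explicit estimate of \cite{PAP} follows as well. If $\Omega$ lies in a cube of side $h$, then $\bar\Omega$ lies in a cube of side $h+\varepsilon/L$. Since $\Vol(B)=\pi^{n/2}(\varepsilon/(2L))^n/\Gamma(\frac n2+1)$, Eq.~\eqref{eq:N} yields
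\[
N\le\left(\frac{2(hL+\varepsilon)}{\sqrt{\pi}\,\varepsilon}\right)^{n}\Gamma\left(\frac n2+1\right).
\]

\section{Application to Partial Monotonicity of ANNs}\label{sec:ann}

\subsection{The Partial Derivative of an ANN as a Product}

Following the row-vector convention of \cite{PAP}, an ANN $g=o^K$ with $K$ layers is defined by
\[
o^0=x,\qquad z^l=o^{l-1}W^l+b^l,\qquad o^l=\varphi^l(z^l)
\]
for $1\le l\le K$, where each differentiable activation $\varphi^l:\R\to\R$ acts coordinatewise. Let $w_r$ be the $r^{th}$ row of $W^1$, and let $D^l(x)$ be the diagonal matrix with entries $(\varphi^l)'(z^l_k(x))$. By the chain rule, the $r^{th}$ partial derivative of $g$ is
\begin{equation}\label{eq:product}
g_{x_r}(x)=w_r\,D^1(x)\,W^2D^2(x)\cdots W^KD^K(x).
\end{equation}
Only the diagonal factors depend on $x$. Therefore, two values of $g_{x_r}$ can be compared by exchanging these factors one at a time, with no further differentiation.

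\subsection{A Closed-Form Lipschitz Constant Estimate}

Let $I^l_k$ be the smallest interval containing $z^l_k(\Omega)$. Suppose that $s>0$ and $a_1,\dots,a_K\ge0$ satisfy
\begin{equation}\label{eq:act}
|(\varphi^l)'(t)|\le s,\quad |(\varphi^l)'(t)-(\varphi^l)'(u)|\le a_l|t-u|
\end{equation}
for all $l,k$ and all $t,u\in I^l_k$. Such constants exist whenever the activations are $C^2$. If, in addition, $\Omega$ is convex, then $I^l_k=z^l_k(\Omega)$. In that case, the mean value theorem allows the choice
\[
a_l=\max_k\max_{x\in\Omega}|(\varphi^l)''(z^l_k(x))|,
\]
which is the quantity written $\max|a^l_k|$ in \cite{PAP}. Lastly, set
\[
m_l=\prod_{i=1}^{l}\norm{W^i},\qquad c_l=\norm{w_r}\prod_{i=2}^{l}\norm{W^i}.
\]

\begin{theorem}\label{thm:lip}
Under Eq.~\eqref{eq:act}, the partial derivative $g_{x_r}$ of a scalar- or vector-valued ANN is Lipschitz on $\Omega$ with constant
\begin{equation}\label{eq:closed}
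\hat L^K_{x_r}=c_K\sum_{l=1}^{K}s^{K+l-2}\,a_l\,m_l .
\end{equation}
For $s=1$, these constants are given by $\hat L^0_{x_r}=0$ and
\begin{equation}\label{eq:rec}
\hat L^K_{x_r}=a_K\norm{w_r}\norm{W^1}\prod_{i=2}^{K}\norm{W^i}^2+\hat L^{K-1}_{x_r}\norm{W^K}.
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{ap:lip}, uses neither second derivatives nor convexity of $\Omega$.

Eq.~\eqref{eq:rec} is the bound of \cite[Thm.~III.2]{PAP}, with two corrections to its printed statement. First, that statement has the first row of $W^1$ where its proof produces $e_rW^1=w_r$. Second, its proof bounds the activation Jacobians by $1$ without listing this hypothesis. Section~\ref{sec:cases} shows that both corrections are necessary. Sigmoid, tanh, softplus and the identity all admit $s=1$, and steeper activations are covered by Eq.~\eqref{eq:closed}.

Consequently, for a scalar ANN, LipVor can be run with $f=g_{x_r}$ and any positive $L\ge\hat L^K_{x_r}$. Within the bound of Eq.~\eqref{eq:N}, it finds a point where $g_{x_r}<\varepsilon$ or certifies that $g_{x_r}>0$ on $\Omega$. In the latter case, if $\Omega$ is convex, the mean value theorem shows that $g$ is strictly increasing in $x_r$.

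\section{Case Studies}\label{sec:cases}

The following examples delimit the two theorems. None of them is used in the proofs.

\subsection{Case Study: A Separated Domain}

Let $S$ be a finite nonempty set whose points are at least $\varepsilon$ apart. Run LipVor on $\Omega=S$ with $f\equiv\varepsilon$, $L=1$ and one initial site. Any point of $S\setminus\cP$ makes its cell fail Eq.~\eqref{eq:test}, so the run ends only when $\cP=S$. Hence $N=|S|$, and equality holds in Eq.~\eqref{eq:N} in every dimension.

Moreover, for any compact $A\supseteq S$, the theorem gives $|S|\Vol(B)\le\Vol(S+B)\le\Vol(A+B)$. Thus Theorem~\ref{thm:main} contains the classical volume bound for packings. In this sense, the volume comparison that remains in our proof cannot be removed.

\subsection{Case Study: The Row of the First Layer}

Take $g(x_1,x_2)=\tanh(x_2)$ on $[0,1]^2$, with $K=1$ and $r=2$. The first row of $W^1$ is zero, so using it in Eq.~\eqref{eq:rec} would give the Lipschitz constant $0$. However, $g_{x_2}$ is not constant.

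\subsection{Case Study: A Steep Activation}

Take $\Omega=[0,1]$ and two layers of one neuron, with unit weights, zero biases, $\varphi^1=\tanh$ and $\varphi^2(t)=2t$. Then $a_1=\max_{[0,1]}|\tanh''|>0$ and $a_2=0$, so Eq.~\eqref{eq:rec} would give $a_1$. However, the best Lipschitz constant of $g'=2\tanh'$ is $2a_1$. This is exactly the value of Eq.~\eqref{eq:closed} with $s=2$.

\section{Conclusions}\label{sec:concl}

The guarantees of LipVor follow from three elementary observations. The Lipschitz inequality at a nearest site gives correctness, the decrease of the free volume gives the iteration bound, and the exchange of one diagonal factor at a time gives the constant for an ANN. No constant of \cite{PAP} is weakened, and the proofs allow arbitrary compact domains, initial samples and selection rules. Since the iteration bound is the same for every selection rule, quantifying the benefit of the heuristic in \cite{PAP} would require a finer analysis.

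\appendices

\section{Proof of Theorem \ref{thm:main}}\label{ap:main}

Recall that $v_j$ is a point of $R_j$ furthest from $p_j$, and that $B$ is the open ball of radius $\varepsilon/(2L)$.

\begin{proof}
(i) Every $x\in\Omega$ lies in some $R_j$, and then
\[
f(x)\ge f(p_j)-L\norm{x-p_j}\ge f(p_j)-L\norm{v_j-p_j}>0.
\]

(ii) An answer in step 1 is correct by construction, and one in step 2 by (i). If step 3 inserts $v_j$, then
\[
d(v_j,\cP)=\norm{v_j-p_j}\ge\frac{f(p_j)}{L}\ge\frac{\varepsilon}{L},
\]
because $v_j\in R_j$, Eq.~\eqref{eq:test} fails, and step 1 did not return. Hence $v_j+B$ is disjoint from $\cP+B$, and the insertion lowers $\Phi$ by $\Vol(B)$. As $\Phi\ge0$, there are at most $\Phi(\cP_0)/\Vol(B)$ insertions. Every iteration either inserts or returns, which proves termination and the first inequality in Eq.~\eqref{eq:N}. The second holds because $\cP_0+B$ contains a translate of $B$.
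\end{proof}

\section{Proof of Theorem \ref{thm:lip}}\label{ap:lip}

Recall that $c_K$ is the product of the norms of the constant factors in Eq.~\eqref{eq:product}. The first step below is the familiar product-of-norms estimate \cite{Sze}.

\begin{proof}
Fix $x,y\in\Omega$ and follow both points through the network. The $i^{th}$ affine map multiplies their distance by at most $\norm{W^i}$. Each activation multiplies it by at most $s$, by the mean value theorem in each coordinate. Therefore,
\[
\norm{z^l(x)-z^l(y)}\le s^{l-1}m_l\norm{x-y}.
\]
The norm of a diagonal matrix is the largest absolute value of its entries. Hence, Eq.~\eqref{eq:act} gives $\norm{D^l}\le s$ on $\Omega$ and
\[
\norm{D^l(x)-D^l(y)}\le a_l\,s^{l-1}m_l\norm{x-y}.
\]
In Eq.~\eqref{eq:product}, replace $D^l(x)$ by $D^l(y)$ successively for $l=1,\dots,K$. This turns $g_{x_r}(x)$ into $g_{x_r}(y)$. The change at step $l$ is a product of the constant factors, $K-1$ diagonal factors of norm at most $s$, and $D^l(y)-D^l(x)$. Summing the norms of the changes,
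\[
\norm{g_{x_r}(x)-g_{x_r}(y)}\le c_K\,s^{K-1}\sum_{l=1}^K a_l\,s^{l-1}m_l\norm{x-y},
\]
which proves Eq.~\eqref{eq:closed}. For $s=1$, Eq.~\eqref{eq:rec} is immediate if $K=1$. If $K\ge2$, it follows by separating the term $l=K$ and using $c_K=c_{K-1}\norm{W^K}$.
\end{proof}

\end{document}
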